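\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ts}{\tau^\star}
\newcommand{\ks}{\kappa^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ninf}[1]{\lVert #1\rVert_{\infty,2}}
\newcommand{\none}[1]{\lVert #1\rVert_{1,2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
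\newcommand{\mD}{\mathbf{D}}\newcommand{\mE}{\mathbf{E}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPi}{\boldsymbol{\Pi}}\newcommand{\mDel}{\boldsymbol{\Delta}}
\newcommand{\tA}{\widetilde{\mA}}\newcommand{\tU}{\widetilde{\mU}}
\newcommand{\hG}{\widehat{\mG}}\newcommand{\hX}{\widehat{\mX}}
\newcommand{\bX}{\overline{\mX}}\newcommand{\sX}{\mX^\star}

\title{Optimal Average-Case Row Scaling\\ at the Cost of One Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic solvers for a linear system in $\mA\in\R^{n\times d}$ run in time governed by the average condition number $\Tr(\mA^\top\mA)/\lambda_{\min}(\mA^\top\mA)$. Reweighting the rows can lower this quantity by an arbitrary factor. Finding its smallest value $\ts$ is a covering semidefinite program (SDP), known in statistics as E-optimal design. Jambulapati, Li, Musco, Sidford and Tian observed that a conjectured width-independent SDP solver would find near-optimal weights in time $\tO((n+\sqrt{d\ts})\,d)$. This is the cost of one accelerated stochastic solve when the weights are already known.

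We obtain this runtime unconditionally, with approximation factor $1+\eps$. First, we reduce every rank-one covering SDP to polylogarithmically many regression problems of $\ell_\infty$ type, regardless of its width. Second, we solve these problems by an accelerated coordinate method which needs only $\tO(d)$ rows at each step and can keep track of them in $\tO(nd)$ total time.

The reduction also gives an almost-linear time $(1+\eps)$-approximation for maximizing the algebraic connectivity of a graph under a budget on its edge weights, however small the optimum is.
\end{abstract}

\section{Introduction}

Consider a consistent system $\mA x=y$, where $\mA\in\R^{n\times d}$ has full column rank. Methods that multiply by all of $\mA$ in each step pay for the condition number of $\mA^\top\mA$. Methods that sample rows, such as randomized Kaczmarz \cite{SV09} and its accelerated descendants \cite{LS13,All17}, pay only for its \emph{average condition number}, where
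\[\tau(\mM):=\frac{\Tr(\mM)}{\lambda_{\min}(\mM)}.\]
In particular, \cite{AKK20} solves the system in time $\tO((n+\sqrt{d\,\tau(\mA^\top\mA)})\,d)$.

Rescaling the equations preserves the solution but changes $\tau$. One would like to run at the rate of the best rescaling, and this is worthwhile only if the rescaling is about as cheap to find as it is to use. We show that it is.

\subsection{Problem statement}

Let $a_1,\dots,a_n$ be the rows of $\mA$, and for $w\in\R^n_{\ge0}$ let $\mM(w):=\sum_i w_ia_ia_i^\top$.

\medskip\noindent\textbf{Average-case inner scaling.} Following \cite[Section 6.2]{JLMST20}, we seek weights that approximately attain
\[\ts(\mA):=\min_{w\ge0}\tau(\mM(w)).\]
That paper mainly studies the analogous minimum $\ks(\mA)$ of the ordinary condition number, which it approximates in time $\tO(\nnz(\mA)(\ks)^{1.5})$. Always $d\le\ts\le d\ks$, and the second inequality can be loose by a factor $\Omega(d)$. For example, take the rows $e_i+e_d$ for $i<d$, together with $e_d$. The condition $\mM(w)\succeq\mI$ forces $w_i\ge1$ for $i<d$, so $\ks\ge d-1$. The weights $(2,\dots,2,2d)$ show that $\ts\le6d$.

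\medskip\noindent\textbf{Rank-one covering.} More generally, suppose all $\norm{a_i}_2\le1$, and let $\mP$ be the orthogonal projection onto the row space of $\mA$. We consider
\begin{equation}\label{eq:cover}
\opt:=\min\{\norm w_1:\ w\ge0,\ \mM(w)\succeq\mP\}.
\end{equation}
When $\mP=\mI$ this is E-optimal experimental design \cite{Puk06}. If also the rows are unit vectors, then $\Tr\,\mM(w)=\norm w_1$ and so $\opt=\ts(\mA)$.

\subsection{Our contributions}

Our main result is the following.

\begin{theorem}[informal, see Theorem~\ref{thm:dense}]\label{thm:intro1}
Let $\mA\in\R^{n\times d}$ have full column rank and let $\eps>0$ be a constant. There is a randomized algorithm that with high probability finds $w\ge0$ with $\tO(d)$ nonzero entries and $\tau(\mM(w))\le(1+\eps)\ts(\mA)$, in time
\[\tO\left(\left(n+\sqrt{d\,\ts(\mA)}\right)d\right).\]
\end{theorem}

This is the runtime that \cite[Section 6.2]{JLMST20} and \cite[Appendix D.2]{JLM23} derive from their Assumption~1, which posits a width-independent solver for mixed packing-covering SDPs. We neither use nor prove that assumption. The runtime is nearly linear in $nd$ whenever $\ts\le n^2/d$. We know of no earlier nearly-linear time algorithm even for $\ts=O(d)$.

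It follows that the bound of \cite{AKK20} survives an adversary who appends arbitrary consistent equations (Corollary~\ref{cor:semi}). Since $\ts\le d\ks$, the resulting solver takes at most $\tO(nd+d^2\sqrt{\ks})$ time. For dense matrices, the same semi-random problem is solved in \cite{JLMST20} in time $\tO(nd(\ks)^{1.5})$, or $\tO(nd\sqrt{\ks})$ under Assumption~1.

Our second result has only logarithmic dependence on $\opt$, which is the width of \eqref{eq:cover}.

\begin{theorem}[informal, see Theorems~\ref{thm:oracle} and~\ref{thm:graph}]\label{thm:intro2}
Problem \eqref{eq:cover} can be solved to within $1+\eps$ using $\tO(1)$ calls to a constant-factor approximation algorithm for mixed $\ell_2$-$\ell_\infty$ regression in $\mA$. In a connected graph with $n$ edges and polynomially bounded edge costs, the largest algebraic connectivity attainable under a budget can be $(1+\eps)$-approximated in time $n^{1+o(1)}$.
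\end{theorem}

We note two limitations. The hidden powers of $\eps^{-1}$ and of the logarithms are large, and we have not optimized them. Also, Theorem~\ref{thm:intro1} does not exploit sparsity: we do not know whether $nd$ can be replaced by $\nnz(\mA)$.

\subsection{Our techniques}

\noindent\textbf{From covering to regression.} Matrix multiplicative weights reduces \eqref{eq:cover} to minimizing $\ip{\mY}{\mM(w)^{-1}}$ for given density matrices $\mY$. Because this objective involves the inverse, the large eigenvalues of each answer can be truncated at little loss, and $O(\eps^{-3}\log d)$ rounds suffice. The dual of each subproblem is an $\ell_\infty$-type regression with $d$ right-hand sides. We would like to sketch these down to $\tO(1)$.

The obstacle is overfitting. Weights that are optimal for the sketch may omit rows of tiny total weight on which the true objective depends heavily. We prove that, after regularization, they are nonetheless close in $\ell_1$ to the true optimal weights. In a covering problem this is enough to make progress. We keep the computed weights, double the price of further weight, and repeat with a fresh sketch. What is missing is small, so doubling its price costs little. After logarithmically many rounds nothing more is worth buying.

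\medskip\noindent\textbf{Solving the regression.} After a random rotation, accelerated coordinate descent solves the sketched problem in $\tO(\sqrt{d\,\opt})$ steps. Each step reads a column of length $n$, and we must reduce this cost to $\tO(d)$. We use a penalty that ignores each row until it crosses a threshold. With randomly perturbed thresholds, only $\tO(d)$ rows are near their thresholds at \emph{any} point of bounded objective value.

It remains to know which rows these are. A sketch can list the rows affected by a displacement in time proportional to its squared length, but an accelerated method may oscillate and travel far. We therefore tie the iterate to $O(\log n)$ anchors by quadratic springs, one for each length scale. When a spring is stretched beyond its scale, its anchor moves to the iterate. This releases energy proportional to the cost of the sketch query that it triggers. One potential function then bounds both the error and the total cost of tracking the rows.

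\subsection{Related work}

\noindent\textbf{Covering SDPs.} Width-independent solvers are known for packing SDPs \cite{ALO16,PTZ16}. The mixed solver claimed in \cite{JLL20} was later found to contain an error, and \cite{JLM23} records that even pure covering is open. Multiplicative weights with best responses solves \eqref{eq:cover} in $\tO(\opt)$ rounds, each of which reads $\mA$, and $\opt\ge d$ in the full-rank case. Other covering algorithms \cite{IPS10,EMN22} and general SDP solvers \cite{JKL20,SDP26} also take superlinear time. Our reduction does not give an algorithm of polylogarithmic depth, since the regression solver is sequential.

\medskip\noindent\textbf{Design and regression.} The link between optimal design and $\ell_\infty$ regression goes back to Elfving \cite{Elf52}. Lemma~\ref{lem:weights} is a smoothed form of the known equivalence between Bayesian A-optimal design and the group lasso \cite{SP19}. For a single right-hand side, methods for $\ell_1$-$\ell_2$ games \cite{CHW12,CJST19} give runtimes of the form $\tO(n\sqrt{d\,\opt})$, in which $n$ multiplies the conditioning. The graph problem in Theorem~\ref{thm:intro2} is Fiedler's absolute algebraic connectivity \cite{Fie90}, or equivalently the fastest mixing continuous-time Markov process \cite{SBXD06}.

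\medskip\noindent\textbf{Borrowed tools.} Our coordinate method modifies those of \cite{Nes12,LS13}, and its analysis follows linear coupling \cite{AO17}. Exponential perturbations of constraints appear in \cite{KS06}, and Lemma~\ref{lem:few} is akin to the sampling lemma of \cite{Cla95}. Tracking a matrix-vector product by heavy-hitter queries at several scales comes from interior point methods \cite{BLSS20}. There the stability of the trajectory is supplied by the central path, whereas we impose it. Boosting a crude oracle by steepest descent is as in \cite{She13,KLOS14}.

\section{Preliminaries}

\paragraph{General notation.} We count operations on real numbers. We assume $n,d\ge2$ and $\eps,\delta\le1/20$, and that $\mP$ can be applied in $O(d)$ time. In our applications $\mP$ is $\mI$ or the projection orthogonal to the all-ones vector. The notation $\tO$ hides polynomials in $\eps^{-1}$ and $\log(nd\,\opt/\delta)$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made $\delta$ at a cost polynomial in $\log(1/\delta)$. We take union bounds over polynomially many such events without comment.

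\paragraph{Matrices.} We write $\ip\mX\mY:=\Tr(\mX^\top\mY)$ and $\norm\mX_\mB^2:=\ip{\mX}{\mB\mX}$. For a matrix $\mU$ with $n$ rows, $\rho(\mU)\in\R^n$ is the vector of its Euclidean row norms, and $\norm\mU_{p,2}:=\norm{\rho(\mU)}_p$. The norms $\none\cdot$ and $\ninf\cdot$ are dual.

\paragraph{Technical facts.} We use four standard results.

\begin{fact}[Johnson--Lindenstrauss]\label{fact:jl}
Let $\mPi$ have $k=\Theta(\xi^{-2}\log(1/\delta))$ columns and independent $\mathcal N(0,1/k)$ entries. For any fixed $\mZ$, with probability at least $1-\delta$, $\nF{\mZ\mPi}\in(1\pm\xi)\nF\mZ$.
\end{fact}

\begin{fact}[Randomized Hadamard transforms \cite{AC09,Tro11}]\label{fact:had}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] If $d$ is a power of two, we can sample an orthogonal matrix $\mathbf O$, applicable with its transpose in $O(d\log d)$ time, such that every entry of $\mA\mathbf O$ has square at most $\chi/d$, where $\chi=O(\log(nd/\delta))$.
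\item[(ii)] In $\tO(nd)$ time we can compute $\mC$ with $\tO(d)$ rows and $\frac12\mA^\top\mA\preceq\mC^\top\mC\preceq\mA^\top\mA$.
\end{enumerate}
\end{fact}

\begin{fact}[Matrix multiplicative weights {\cite[Theorem 3.1]{ALO15}}]\label{fact:mmw}
Let $\mathbf 0\preceq\mQ_t\preceq\eps^{-1}\mI$ for $0\le t<T$, in dimension at most $d$. Let $\mY_t\propto\exp(-\eps^2\sum_{s<t}\mQ_s)$ have trace one. Then
\[\lambda_{\min}\Big(\frac1T\sum_t\mQ_t\Big)\ge\frac{1-\eps}T\sum_t\ip{\mY_t}{\mQ_t}-\frac{\log d}{\eps^2T}.\]
\end{fact}

\begin{fact}[Ridge regression \cite{All17}]\label{fact:ridge}
Let $w\ge0$ have $m$ nonzero entries and let $\mu\ge1$. W.h.p.\ we can apply $(\mu\mI+\mM(w))^{-1}$ to a vector with relative error $\eps'$ in time $(m+\sqrt{m\norm w_1})\,d$, up to factors polylogarithmic in $m$, $\norm w_1$, $1/\eps'$ and $1/\delta$.
\end{fact}

\section{Reducing covering to regression}\label{sec:reduction}

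In this section we reduce \eqref{eq:cover} to $\tO(1)$ regression problems, each with $\tO(1)$ right-hand sides. We define these problems in Section~\ref{ssec:reg}. In Sections~\ref{ssec:sketch} and~\ref{ssec:complete} we use them to minimize a weighted trace of the inverse, and in Section~\ref{ssec:mmw} we pass to the smallest eigenvalue.

\subsection{The regression problem}\label{ssec:reg}

Fix a guess $\tau$ for $\opt$, with $1\le\tau\le2\,\opt$. Define, in order,
\begin{gather*}
K:=\lceil\log_2(\tau/\eps^2)\rceil,\qquad
\gamma:=\frac{\eps^2}{6K},\qquad
\nu:=\frac{\gamma}{\log(n/\delta)},\qquad
\eta:=\frac{\eps\nu^2}{102},\qquad
r:=\lceil\log_2 2n\rceil,\\
L:=\frac{4r}\eta,\qquad
\zeta:=\frac{\gamma^2}{16L},\qquad
\xi:=\frac\zeta{36L},\qquad
k:=\Theta\left(\xi^{-2}\log\frac n\delta\right).
\end{gather*}
All of these and their reciprocals are $\tO(1)$. Draw \emph{thresholds} $\theta_i:=1-\nu z_i$, where the $z_i$ are independent exponential variables of mean one. W.h.p.\ $\theta\in[1-\gamma,1]^n$, and this is the only property of $\theta$ used before Section~\ref{sec:dense}. For $\mU$ with $n$ rows and any number of columns, let
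\[\phi(\mU):=\frac1{2\eta}\norm{(\rho(\mU)-\theta)_+}_r^2,\qquad h(\mU):=\rho(\nabla\phi(\mU)).\]
Row $i$ of $\nabla\phi(\mU)$ points in the direction of row $i$ of $\mU$. The vector $h(\mU)$ depends only on $\rho(\mU)$, and $h_i(\mU)=0$ unless $\rho_i(\mU)>\theta_i$.

\begin{lemma}\label{lem:smooth}
The function $\phi$ is convex and $L$-smooth in $\ninf\cdot$. In particular,
\begin{gather}
\phi(\mU')\ge\phi(\mU)+\ip{\nabla\phi(\mU)}{\mU'-\mU}+\frac1{2L}\none{\nabla\phi(\mU')-\nabla\phi(\mU)}^2,\label{eq:coco}\\
\norm{h(\mU)-h(\mU')}_1\le L\norm{\rho(\mU)-\rho(\mU')}_\infty.\label{eq:lip}
\end{gather}
In \eqref{eq:lip}, $\mU$ and $\mU'$ may have different numbers of columns.
\end{lemma}
\begin{proof}
The function $2\eta\phi$ is the squared $\norm\cdot_{r,2}$-distance to the convex set $\{\rho(\mU)\le\theta\}$, so it is convex. Half the squared norm of $L_r$ is $(r-1)$-smooth \cite{BCL94}, and $\norm\cdot_{r,2}$ embeds isometrically in $L_r$ by Gaussians. Holding the nearest point fixed shows that half the squared distance obeys the same quadratic upper bound. Since $\norm\cdot_{r,2}\le2\ninf\cdot$, $\phi$ is $L$-smooth. Inequality \eqref{eq:coco} and $L$-Lipschitzness of the gradient hold for every convex $L$-smooth function. The latter, applied to the one-column matrices $\rho(\mU)$ and $\rho(\mU')$, is \eqref{eq:lip}.
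\end{proof}

Given base weights $b\ge0$ and a scalar $\beta>0$, write $\mB:=\eps\mI+\mM(b)$ and $\tA:=\sqrt\beta\mA$. For a matrix $\mG$ with $d$ rows, define the strongly convex function
\[f_\mG(\mX):=\tfrac12\norm\mX_\mB^2-\ip\mG\mX+\phi(\tA\mX).\]

\begin{definition}\label{def:reg}
A \emph{regression problem} consists of $b\ge0$ with $\norm b_1\le2\tau/\eps$, a scalar $\beta\in(0,\tau]$, and $\hG\in\R^{d\times k}$ with $\nF\hG=1$. A \emph{solution} is any $\hX$ with $f_{\hG}(\hX)\le\min\{0,\ \min f_{\hG}+\zeta\}$. The \emph{weights} of the solution are $\beta h(\tA\hX)$.
\end{definition}

\begin{lemma}\label{lem:level}
Let $\nF\mG=1$. Then $-1/\eps\le\min f_\mG\le0$, and the following hold.
\begin{enumerate}
\item[(a)] If $f_\mG(\mX)\le50/\eps$, then $\nF\mX\le15/\eps$ and $\rho_i(\tA\mX)\le\theta_i+\nu\le1+\gamma$ for all $i$.
\item[(b)] If $f_\mG(\mX)\le0$, then $\norm\mX_\mB\le2/\sqrt\eps$ and $\nF\mX\le2/\eps$.
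\end{enumerate}
\end{lemma}
\begin{proof}
We have $f_\mG(\mathbf 0)=0$ and $f_\mG(\mX)\ge\frac\eps4\nF\mX^2+\phi(\tA\mX)-\frac1\eps$. This gives the first claim, and (a) follows from the choice of $\eta$. For (b), $\frac12\norm\mX_\mB^2\le\nF\mX\le\norm\mX_\mB/\sqrt\eps$.
\end{proof}

\subsection{Estimating weights from a sketch}\label{ssec:sketch}

Fix $\mG\in\R^{d\times d}$ with $\nF\mG=1$, and let
\[\mathcal E(w):=\ip{\mG\mG^\top}{(\eps\mI+\mM(w))^{-1}},\qquad
\val(b,\beta):=\min_{w\ge0}\ \mathcal E(b+w)+\frac{\norm w_1}\beta.\]
The function $\mathcal E$ is convex and nonincreasing in each coordinate, and $0\le\val\le1/\eps$. Let $\sX$ minimize $f_\mG$, and put $\mU:=\tA\sX$ and $w^\circ:=\beta h(\mU)$. These objects appear only in the analysis. We first check that $w^\circ$ is nearly optimal.

\begin{lemma}\label{lem:weights}
$\mathcal E(b+w^\circ)+\norm{w^\circ}_1/\beta\le\val(b,\beta)+3\gamma/\eps$.
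\end{lemma}
\begin{proof}
Write $h=h(\mU)$ and $\rho=\rho(\mU)$. Let $w'_i:=\beta h_i/\rho_i$ on the support of $h$, and $w'_i:=0$ elsewhere. The condition $\nabla f_\mG(\sX)=\mathbf 0$ reads $(\mB+\mM(w'))\sX=\mG$. Hence
\[e:=\ip\mG\sX=\mathcal E(b+w')=\norm\sX_\mB^2+\sum_ih_i\rho_i.\]
On the support of $h$ we have $\rho_i\ge1-\gamma$. So $w^\circ\ge(1-\gamma)w'$, which gives $\mathcal E(b+w^\circ)\le e/(1-\gamma)$, and also $\norm h_1\le(e-\norm\sX_\mB^2)/(1-\gamma)$. The left side of the claim is therefore at most $(2e-\norm\sX_\mB^2)/(1-\gamma)$.

For any $w\ge0$ and any $\mX$ with $\ninf{\tA\mX}\le1$,
\[\mathcal E(b+w)\ge2\ip\mG\mX-\norm\mX_{\mB+\mM(w)}^2\ge2\ip\mG\mX-\norm\mX_\mB^2-\norm w_1/\beta.\]
By Lemma~\ref{lem:level} we may take $\mX=\sX/(1+\gamma)$, so $\val(b,\beta)\ge(2e-\norm\sX_\mB^2)/(1+\gamma)$. The claim follows from $\frac{1+\gamma}{1-\gamma}\le1+3\gamma$ and $\val\le1/\eps$.
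\end{proof}

Next we show that $k$ right-hand sides determine $w^\circ$ up to a small $\ell_1$ error. The sketch only has to be accurate on the fixed matrix $\sX$, so no union bound over weight vectors is needed.

\begin{lemma}\label{lem:sketch}
Draw $\mPi\in\R^{d\times k}$ as in Fact~\ref{fact:jl}, independently of $\mG$, $b$, $\beta$ and $\theta$. W.h.p.\ the following holds. If $\nF\hG=1$ and $\hG$ is within Frobenius distance $\xi$ of $\mG\mPi/\nF{\mG\mPi}$, then the weights $\hat w$ of every solution of $(b,\beta,\hG)$ satisfy $\norm{\hat w-w^\circ}_1\le\gamma\beta$.
\end{lemma}
\begin{proof}
Condition on $\mPi$ preserving the norms of $\mG$, of $\sX$, and of each row of $\mU$ to within $1\pm\xi$. Then $\nF{\hG-\mG\mPi}\le2\xi$. Since $\ninf\mU\le2$ and $h(\mathbf 0)=0$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:hclose}
\norm{h(\mU)}_1\le2L,\qquad\norm{h(\mU\mPi)-h(\mU)}_1\le2L\xi.
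\end{equation}
Let $\mE:=\nabla\phi(\mU\mPi)-\nabla\phi(\mU)\mPi$. Row $i$ of each of the two terms points along row $i$ of $\mU\mPi$. Their lengths are $h_i(\mU\mPi)$ and $(1\pm\xi)h_i(\mU)$. So \eqref{eq:hclose} gives $\none\mE\le4L\xi$. Multiplying $\nabla f_\mG(\sX)=\mathbf 0$ on the right by $\mPi$ shows that
\[\nabla f_{\hG}(\sX\mPi)=\tA^\top\mE+(\mG\mPi-\hG).\]
Let $\hX$ be a solution and $\mDel:=\hX-\sX\mPi$. By Lemma~\ref{lem:level}, $\ninf{\tA\mDel}\le6$ and $\nF\mDel\le6/\eps$. As $L\ge1/\eps$,
\[|\ip{\nabla f_{\hG}(\sX\mPi)}\mDel|\le24L\xi+12\xi/\eps\le\zeta.\]
Now \eqref{eq:coco} and convexity of the quadratic part of $f_{\hG}$ give
\[\frac1{2L}\none{\nabla\phi(\tA\hX)-\nabla\phi(\mU\mPi)}^2\le f_{\hG}(\hX)-f_{\hG}(\sX\mPi)+\zeta\le2\zeta.\]
Passing to row norms, $\norm{h(\tA\hX)-h(\mU\mPi)}_1\le\sqrt{4L\zeta}=\gamma/2$. Combine this with \eqref{eq:hclose} and $2L\xi\le\gamma/2$.
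\end{proof}

\subsection{Completing the weights}\label{ssec:complete}

Lemma~\ref{lem:sketch} does not show that $\mathcal E(b+\hat w)$ is small. We obtain such a bound by iterating.

\begin{lemma}\label{lem:complete}
Let $b_0:=0$ and $\beta_l:=2^{-l}\tau$. For $0\le l<K$, obtain $\hat w_l$ from $(b_l,\beta_l)$ as in Lemma~\ref{lem:sketch}, with a fresh $\mPi$, and set $b_{l+1}:=b_l+\hat w_l$. W.h.p.\ every $\norm{b_l}_1\le2\tau/\eps$, and
\[\mathcal E(b_K)+\norm{b_K}_1/\tau\le\val(0,\tau)+\eps.\]
\end{lemma}
\begin{proof}
Consider round $l$ and its vector $w^\circ$. The missing weight $u:=(w^\circ-\hat w_l)_+$ satisfies $b_{l+1}+u\ge b_l+w^\circ$ and $\norm u_1\le\gamma\beta_l=2\gamma\beta_{l+1}$. By monotonicity of $\mathcal E$,
\[\val(b_{l+1},\beta_{l+1})\le\mathcal E(b_l+w^\circ)+2\gamma.\]
Also $\norm{\hat w_l}_1/\tau\le\norm{\hat w_l}_1/\beta_l\le\norm{w^\circ}_1/\beta_l+\gamma$. Adding these and applying Lemma~\ref{lem:weights},
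\[\val(b_{l+1},\beta_{l+1})+\norm{\hat w_l}_1/\tau\le\val(b_l,\beta_l)+6\gamma/\eps.\]
By induction, $\val(b_l,\beta_l)+\norm{b_l}_1/\tau\le\val(0,\tau)+\eps$ for all $l\le K$. This bounds $\norm{b_l}_1$. Finally, every partial derivative of $\mathcal E$ is at least $-\eps^{-2}$, while $1/\beta_K\ge\eps^{-2}$. So $w=0$ attains $\val(b_K,\beta_K)$, which therefore equals $\mathcal E(b_K)$.
\end{proof}

\subsection{From traces to the smallest eigenvalue}\label{ssec:mmw}

A \emph{ridge solve} applies $(\mu\mI+\mM(w))^{-1}$ to a vector with relative error $\exp(-\tO(1))$, where $\mu\in[1,2/\eps]$ and $\norm w_1\le2\tau/\eps$.

\begin{proposition}\label{prop:reduction}
W.h.p.\ we can find $w$ feasible for \eqref{eq:cover} with $\norm w_1\le(1+O(\eps))\opt$, using $\tO(1)$ regression problems, $\tO(1)$ ridge solves, and $\tO(\nnz(\mA)+n+d)$ further time. Every guess used satisfies $\mathrm{rank}(\mA)\le\tau\le2\,\opt$. Every weight vector that occurs is a nonnegative combination of the weights of $\tO(1)$ solutions.
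\end{proposition}
\begin{proof}
Fix $\tau$. We apply Fact~\ref{fact:mmw} on the range of $\mP$, which is invariant under every $\mM(w)$, for $T:=\lceil\eps^{-3}\log d\rceil$ rounds. In round $t$, let $w_t$ be the output $b_K$ of Lemma~\ref{lem:complete} for $\mG=\mY_t^{1/2}$. Put
\[\mathbf N_t:=\eps\mI+\mM(w_t),\qquad\mQ_t:=(\mathbf N_t^{-1}+\eps\mI)^{-1},\qquad s_t:=\norm{w_t}_1/\tau,\qquad c_t:=\max\{s_t,\tfrac12\}.\]
Then $\mQ_t\preceq\mathbf N_t$ and $\mQ_t\preceq\eps^{-1}\mI$. Let $\bar w$ and $\bar c$ be the averages of the $w_t$ and $c_t$, and let $w:=\bar w/\bar c$. Always $\norm w_1\le\tau$.

\emph{Correctness when $\tau\ge\opt$.} An optimal solution of \eqref{eq:cover} shows that $\val(0,\tau)\le2$. Hence $\ip{\mY_t}{\mathbf N_t^{-1}}\le2+\eps-s_t$. By Jensen's inequality,
\[\ip{\mY_t}{\mQ_t}\ge\frac1{\ip{\mY_t}{\mQ_t^{-1}}}\ge\frac1{2+2\eps-s_t}\ge\frac{c_t}{(1+\eps)^2},\]
where the last step uses $s_t(2+2\eps-s_t)\le(1+\eps)^2$. By Fact~\ref{fact:mmw}, $\eps\mP+\mM(\bar w)\succeq((1-3\eps)\bar c-\eps)\mP$. Since $\bar c\ge\frac12$, we get $\mM(w)\succeq(1-7\eps)\mP$.

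\emph{Computing the sketches.} Let $\mS:=\eps^2\sum_{s<t}\mQ_s$, so that $\mG\propto e^{-\mS/2}\mP$ and $\norm\mS_2\le\eps T=\tO(1)$. To obtain $\hG$, it suffices to compute $e^{-\mS/2}\mP\mPi$ with error $\frac\xi2e^{-\eps T/2}\nF{\mP\mPi}$ and normalize. A Taylor polynomial of degree $\tO(1)$ achieves this, even when each product with $\mS$ has error $\exp(-\tO(1))$. As $\mQ_s=\eps^{-1}(\mI-(\mI+\eps\mathbf N_s)^{-1})$, such a product takes at most $T$ ridge solves per column. This cost bound holds whether or not $\tau\ge\opt$.

\emph{Searching for $\tau$.} Taking traces in \eqref{eq:cover} gives $\opt\ge\mathrm{rank}(\mA)$. Start at this value and increase $\tau$ by factors of $1+\eps$, allowing the $j$th guess failure probability $O(\delta/j^2)$. For each guess, let $\lambda$ be the smallest eigenvalue of $\mM(w)$ on the range of $\mP$. The power method on $\mP(\mI+\mM(w))^{-1}$ estimates $1+\lambda$ within a factor $1\pm\eps$ using $\tO(1)$ ridge solves. Stop when the estimate is at least $2-9\eps$. This happens no later than the first guess $\tau\ge\opt$, and it certifies $\lambda\ge1-11\eps$. Return $w/(1-11\eps)$.
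\end{proof}

\section{Solving the regression problem in additive time}\label{sec:dense}

In this section we prove the following.

\begin{proposition}\label{prop:solver}
Let $\tau\ge d$. W.h.p.\ a regression problem in which $b$ has $\tO(d)$ nonzero entries can be solved in time $\tO(nd+d\sqrt{d\tau})$, and the weights of the solution have $\tO(d)$ nonzero entries.
\end{proposition}

Section~\ref{ssec:few} shows that few rows matter at any one point. Section~\ref{ssec:acd} analyzes the iteration, and Section~\ref{ssec:track} implements it.

\subsection{Few rows are near their thresholds}\label{ssec:few}

\begin{lemma}\label{lem:few}
There is $N=\tO(d)$ such that w.h.p.\ over $\theta$ the following holds for all $\mX\in\R^{d\times k}$ simultaneously. If $\rho_i(\mA\mX)\le\theta_i+\nu$ for all $i$, then $\rho_i(\mA\mX)\ge\theta_i-\nu$ for at most $N$ indices $i$.
\end{lemma}
\begin{proof}
The matrices $\mA\mX$ form a space of dimension at most $dk$. Its ball of radius $2$ in $\ninf\cdot$ has a $\nu$-net of size at most $(1+4/\nu)^{dk}$. Fix a net point $\mU$. Call $i$ \emph{near} if $\rho_i(\mU)\ge\theta_i-2\nu$, and \emph{violated} if $\rho_i(\mU)>\theta_i+2\nu$. A counterexample to the lemma yields a net point with no violated index and more than $N$ near ones.

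With $t_i:=(1-\rho_i(\mU))/\nu$, the two events are $z_i\ge t_i-2$ and $z_i>t_i+2$. So, given that $i$ is near, it is violated with probability at least $e^{-4}$. Let $\psi_i$ be $1$ if $i$ is not near, $0$ if it is violated, and $(1-e^{-4})^{-1}$ otherwise. The $\psi_i$ are independent and $\E\psi_i\le1$. By Markov's inequality for $\prod_i\psi_i$, the bad event at $\mU$ has probability at most $(1-e^{-4})^N$. Take $N:=e^4(dk\log(1+4/\nu)+\log(1/\delta))$ and a union bound over the net.
\end{proof}

Since $\mX$ is arbitrary, the same event covers $\tA=\sqrt\beta\mA$ for every $\beta$.

\subsection{Anchored coordinate descent}\label{ssec:acd}

Write $f:=f_{\hG}$. From now on $\sX$ is the minimizer of $f$, and $f^\star$ is its value. Pad $\mA$ with zero columns and $\hG$ with zero rows so that $d$ is a power of two. Discarding the extra rows of $\mX$ never increases $f$. After the rotation of Fact~\ref{fact:had}(i), we may assume $\mA_{ic}^2\le\chi/d$ for all $i,c$. By Fact~\ref{fact:had}(ii) and rescaling, we obtain $\mC$ with $\tO(d)$ rows such that the seminorm $|\mX|:=\nF{\mC\mX}$ satisfies
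\begin{equation}\label{eq:seminorm}
\frac1{2n}\nF{\tA\mX}^2\le|\mX|^2\le\frac1n\nF{\tA\mX}^2\le\ninf{\tA\mX}^2.
\end{equation}
Let $\sigma:=\min\{\zeta/100,\nu/8\}$ and $J:=\lceil\frac12\log_22n\rceil$, and let $\sigma_j:=2^{-j}\sigma$ for $0\le j\le J$. The algorithm keeps anchors $\mZ_0,\dots,\mZ_J$. With the anchors as they stand at the start of step $t$, let
\[F_t(\mX):=f(\mX)+\frac12\sum_{j=0}^J|\mX-\mZ_j|^2.\]
If $\mDel$ has a single nonzero row, then $\ninf{\mA\mDel}^2\le\frac\chi d\nF\mDel^2$. So by Lemma~\ref{lem:smooth} and \eqref{eq:seminorm}, $F_t$ is $H$-smooth in each row of $\mX$, where
\[H:=\eps+\frac\chi d\big(\norm b_1+(L+J+1)\tau\big)=\tO(\tau/d).\]
Finally, set
\[\alpha:=\min\left\{\frac1d\sqrt{\frac\eps H},\ \frac{\eps\sigma}{17(J+1)\sqrt\tau}\right\},\qquad
T:=\left\lceil\frac1{\alpha\sigma\eps}\right\rceil=\tO(\sqrt{d\tau}).\]

\begin{algorithm}[ht]
\caption{Anchored coordinate descent}\label{alg:acd}
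\begin{algorithmic}[1]
\STATE $\mX_0,\mV_0,\mZ_0,\dots,\mZ_J\gets\mathbf 0$
\FOR{$0\le t<T$}
\STATE $\bX_t\gets(1-\alpha)\mX_t+\alpha\mV_t$
\STATE $\mD_t\gets\nabla F_t(\bX_t)$ with all but one uniformly random row set to zero
\STATE $\mX_{t+1}\gets\bX_t-\mD_t/H$
\STATE $\mV_{t+1}\gets$ the projection of $\mV_t-(\alpha d/\eps)\mD_t$ onto $\{\nF\mV\le2/\eps\}$
\STATE for each $j$ with $|\mX_{t+1}-\mZ_j|>\sigma_j$, \emph{reset} $\mZ_j\gets\mX_{t+1}$
\ENDFOR
\RETURN $\mX_t$ for a uniformly random $t<T$
\end{algorithmic}
\end{algorithm}

The resets maintain the invariant $|\mX_t-\mZ_j|\le\sigma_j$. Let $R_t$ be the sum of $\sigma_j^2/2$ over the anchors reset in step $t$.

\begin{lemma}\label{lem:acd}
With probability at least $1/4$, all of the following hold: $f(\mX_t)\le50/\eps$ for every $t\le T$; $\sum_tR_t\le46/\eps$; and the output has value at most $f^\star+\zeta$.
\end{lemma}
\begin{proof}
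Define the nonnegative potential
\[\Phi_t:=F_t(\mX_t)-f^\star+\frac\eps2\nF{\mV_t-\sX}^2.\]
By Lemma~\ref{lem:level}, $\nF\sX\le2/\eps$ and $\Phi_0\le3/\eps$. Condition on the history before a step $t$ with $f(\mX_t)\le50/\eps$. Then $\nF{\mV_t-\mX_t}\le17/\eps$, so
\begin{equation}\label{eq:query}
\ninf{\tA(\bX_t-\mX_t)}\le\alpha\sqrt\tau\,\nF{\mV_t-\mX_t}\le\frac\sigma{J+1}.
\end{equation}
Write $\nabla:=\nabla F_t(\bX_t)$. Smoothness in each row and nonexpansiveness of the projection give
\begin{align*}
\E\,F_t(\mX_{t+1})&\le F_t(\bX_t)-\frac{\nF\nabla^2}{2Hd},\\
\E\,\frac\eps2\nF{\mV_{t+1}-\sX}^2&\le\frac\eps2\nF{\mV_t-\sX}^2+\alpha\ip\nabla{\sX-\mV_t}+\frac{\alpha^2d}{2\eps}\nF\nabla^2.
\end{align*}
By the choice of $\alpha$, the two multiples of $\nF\nabla^2$ have nonpositive sum. Since $\alpha(\sX-\mV_t)=(1-\alpha)(\mX_t-\bX_t)+\alpha(\sX-\bX_t)$, convexity gives
\[F_t(\bX_t)+\alpha\ip\nabla{\sX-\mV_t}\le(1-\alpha)F_t(\mX_t)+\alpha\big[F_t(\bX_t)+\ip\nabla{\sX-\bX_t}\big].\]
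The contribution of $f$ to the bracket is at most $f^\star$. For the springs, the invariant, \eqref{eq:seminorm} and \eqref{eq:query} give $\sum_j|\bX_t-\mZ_j|\le3\sigma$, and Lemma~\ref{lem:level}(a) gives $|\sX-\bX_t|\le3$. Their contribution is thus at most $\frac12(3\sigma)^2+9\sigma\le10\sigma$.

The resets give $F_{t+1}(\mX_{t+1})\le F_t(\mX_{t+1})-R_t$. Combining these bounds and using $F_t\ge f$,
\[\E[\Phi_{t+1}+R_t]\le\Phi_t-\alpha(f(\mX_t)-f^\star)+10\alpha\sigma.\]
Let $T'$ be the first $t$ with $f(\mX_t)>50/\eps$, or $T$ if there is none. Summing up to this stopping time, and using $\alpha\sigma T\le2/\eps$,
\[\E\Big[\Phi_{T'}+\sum_{t<T'}R_t+\alpha\sum_{t<T'}(f(\mX_t)-f^\star)\Big]\le\frac{23}\eps.\]
All three terms are nonnegative, so with probability at least $1/2$ their sum is at most $46/\eps$. In that case $f(\mX_{T'})\le f^\star+\Phi_{T'}\le46/\eps$, so the value $50/\eps$ is never exceeded and $T'=T$. The average of $f(\mX_t)-f^\star$ is then at most $46\sigma$. Hence at least half of the iterates have error at most $92\sigma\le\zeta$.
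\end{proof}

\subsection{Tracking the relevant rows}\label{ssec:track}

Let $\mathrm{thr}(\mU)$ be $\mU$ with every row of norm less than $\nu':=\nu/(8J)$ set to zero. We use a standard heavy-hitter structure.

\begin{lemma}\label{lem:hh}
After $\tO(nd)$ preprocessing, for any fixed $\mDel\in\R^{d\times k}$ we can w.h.p.\ compute the nonzero rows of $\mathrm{thr}(\tA\mDel)$ exactly, in time $\tO(d(1+\nF{\tA\mDel}^2))$.
\end{lemma}
\begin{proof}
Draw a Gaussian sketch $\boldsymbol\Omega$ with $\tO(1)$ rows and $n$ columns. Build a balanced binary tree on the rows of $\tA$. At a node with row set $I$ store $\boldsymbol\Omega_{:I}\tA_{I:}$, which is the sum of the matrices stored at its children. By Fact~\ref{fact:jl}, it gives an estimate of $\nF{\tA_{I:}\mDel}$ within a factor $2$, in $\tO(d)$ time. Descend from the root, expanding nodes whose estimate is at least $\nu'/2$, and evaluate the leaves reached exactly. No row of norm at least $\nu'$ is missed. An expanded node has true norm at least $\nu'/4$, so each level has at most $16\nF{\tA\mDel}^2/\nu'^2$ of them.
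\end{proof}

\begin{lemma}\label{lem:implement}
On the event of Lemma~\ref{lem:acd}, w.h.p.\ Algorithm~\ref{alg:acd} can be executed exactly in time $\tO(nd+dT)$.
\end{lemma}
\begin{proof}
We maintain
\[\tU:=\tA\mZ_0+\sum_{j=1}^J\mathrm{thr}\big(\tA(\mZ_j-\mZ_{j-1})\big),\qquad
S:=\{i:\rho_i(\tU)\ge\theta_i-\nu/2\}.\]
Thresholding gives $\ninf{\tU-\tA\mZ_J}\le\nu/8$. By \eqref{eq:seminorm}, $\nF{\tA(\mZ_J-\mX_t)}\le\sqrt{2n}\,\sigma_J\le\nu/8$. So in $\ninf\cdot$, the matrix $\tU$ is within $\nu/4$ of $\tA\mX_t$, and by \eqref{eq:query} it is within $\nu/2$ of $\tA\bX_t$. The first bound, with Lemmas~\ref{lem:level}(a) and~\ref{lem:few}, shows that $S$ has at most $N$ elements. The second shows that $S$ contains every $i$ with $\rho_i(\tA\bX_t)>\theta_i$. Thus the rows in $S$ determine $\nabla\phi(\tA\bX_t)$.

\emph{Cost of a step.} We store the products of $\mX_t$ and $\mV_t$ with the rows of $\mA$ indexed by $S\cup\mathrm{supp}(b)$ and with the rows of $\mC$. We also store each $\mC\mZ_j$. This is $\tO(d)$ numbers in all. They suffice to compute one row of $\nabla F_t(\bX_t)$, and to perform the tests in Line~7, in $\tO(d)$ time. Lines 3, 5 and 6 consist of linear combinations and changes to one row, so each stored number is updated in $O(1)$ time.

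\emph{Cost of the resets.} After all resets of a step, we recompute the terms of $\tU$ that involve a reset anchor. Before and after the step, the invariant gives $|\mZ_j-\mZ_{j-1}|\le3\sigma_j$, and hence $\nF{\tA(\mZ_j-\mZ_{j-1})}^2\le18n\sigma_j^2$. Also $n\sigma_j^2\ge\sigma^2/8$ for all $j\le J$. By Lemma~\ref{lem:hh}, a reset of $\mZ_j$ therefore costs $\tO(nd\sigma_j^2)$ time and changes $\tO(n\sigma_j^2)$ rows of $\tU$. This includes computing $\tA\mZ_0$ in full when $j=0$, because $1/\sigma=\tO(1)$. Only the changed rows can enter or leave $S$, and initializing the products for an entering row takes $\tO(d)$ time. The total cost of all resets is $\tO(nd\sum_tR_t)=\tO(nd)$.

The exact trajectory of Algorithm~\ref{alg:acd} does not depend on $\boldsymbol\Omega$. So Lemma~\ref{lem:hh} applies to its $O(JT)$ queries by a union bound, and by induction the implementation follows that trajectory.
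\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Run Algorithm~\ref{alg:acd} independently $O(\log(1/\delta))$ times, stopping any run that exceeds the time bound of Lemma~\ref{lem:implement}. Evaluate $f$ exactly at each output, in $\tO(nd)$ time, and return the best point among the outputs and $\mathbf 0$. By Lemmas~\ref{lem:acd} and~\ref{lem:implement}, it is w.h.p.\ a solution. Its weights have at most $N$ nonzero entries, by Lemmas~\ref{lem:level}(a) and~\ref{lem:few}.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $\mA\in\R^{n\times d}$ have full column rank and rows of norm at most one. With probability at least $1-\delta$, we can compute $w\ge0$ with $\tO(d)$ nonzero entries, $\mM(w)\succeq\mI$ and $\norm w_1\le(1+\eps)\opt$, in time
\[\left(nd+d\sqrt{d\,\opt}\right)\cdot\mathrm{poly}\left(\frac1\eps,\log\frac{n\,\opt}\delta\right).\]
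No estimate of $\opt$ is required.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduction} with $\eps$ decreased by a constant factor. Every guess satisfies $d\le\tau\le2\,\opt$. The bound $N$ does not depend on $b$, so by induction every weight vector has $\tO(N)=\tO(d)$ nonzero entries. Proposition~\ref{prop:solver} thus applies to each regression problem. By Fact~\ref{fact:ridge}, each ridge solve costs $\tO(d\sqrt{d\tau})$.
\end{proof}

Theorem~\ref{thm:intro1} follows by deleting zero rows and normalizing the others, which makes $\opt=\ts(\mA)$.

\section{Width-independent covering from a crude oracle}

In this section we solve the regression problems in a second way, which has no polynomial dependence on $\opt$. We give the general statement in Section~\ref{ssec:oracle} and specialize it to graphs in Section~\ref{ssec:graph}.

\subsection{Reduction to $\ell_2$-$\ell_\infty$ regression}\label{ssec:oracle}

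\begin{definition}
A \emph{$\Lambda$-approximate oracle} for $\mA$ receives $g\in\R^d$, $b\ge0$, $\beta\ge0$ and $\mu\ge\eps$. Writing
\[\norm x_\diamond:=\max\left\{\norm x_{\mu\mI+\mM(b)},\ \sqrt\beta\norm{\mA x}_\infty\right\},\]
it returns $x$ with $\norm x_\diamond\le1$ and $g^\top x\ge\frac1\Lambda\max_{\norm y_\diamond\le1}g^\top y$.
\end{definition}

\begin{theorem}\label{thm:oracle}
W.h.p.\ problem \eqref{eq:cover} can be solved to within $1+\eps$ using $\tO(\Lambda^2)$ calls to a $\Lambda$-approximate oracle and $\tO(\Lambda^2(\nnz(\mA)+n+d))$ further time. In every call, $\mu$, $\beta$ and $\norm b_1$ are $O(\opt/\eps)$.
\end{theorem}
\begin{proof}
We implement the two subroutines of Proposition~\ref{prop:reduction}. For a regression problem, take $\mu=\eps$ and start at $\mX=\mathbf 0$. In each step, call the oracle on every column of $-\nabla f(\mX)$. Let $x$ be the answer with the largest inner product $s$, and add $sx/(1+L)$ to the corresponding column of $\mX$. Along one column $f$ is $(1+L)$-smooth in $\norm\cdot_\diamond$, so $f$ decreases by at least $s^2/(2+2L)$. In particular $f(\mX)\le0$ throughout.

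By Lemma~\ref{lem:level}, each column of $\sX-\mX$ has $\diamond$-norm at most $4/\sqrt\eps$. While $f(\mX)>f^\star+\zeta$, convexity gives $\ip{-\nabla f(\mX)}{\sX-\mX}>\zeta$, and so $s\ge\zeta\sqrt\eps/(4k\Lambda)$. Since $f^\star\ge-1/\eps$, we reach a solution in $\tO(\Lambda^2)$ steps.

For a ridge solve in $\mathbf N=\mu\mI+\mM(w)$, call the oracle on the residual with $b=w$ and $\beta=0$, and add $sx$ to the iterate. This multiplies the squared $\mathbf N$-norm of the error by at most $1-\Lambda^{-2}$, so $\tO(\Lambda^2)$ steps suffice.
\end{proof}

\subsection{Algebraic connectivity}\label{ssec:graph}

\begin{fact}[\cite{CKL22,BNW22}]\label{fact:flow}
Consider a minimum-cost flow problem with $m$ arcs, whose demands, costs and finite capacities are integers of size at most $U$. W.h.p.\ an optimal flow can be found in $m^{1+o(1)}\mathrm{polylog}(U)$ time. Optimal dual potentials follow in the same time from one shortest-path computation in the residual graph.
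\end{fact}

\begin{theorem}\label{thm:graph}
Let a connected graph have $n$ edges with costs $c_e\in[1,W]$, and let $\mathbf L(w)$ be its Laplacian under edge weights $w$. With probability at least $1-\delta$, we can find weights within a factor $1+\eps$ of optimal for
\[\max\Big\{\lambda_2(\mathbf L(w)):\ w\ge0,\ \sum_ec_ew_e\le1\Big\}\]
in time $n^{1+o(1)}\,\mathrm{poly}(\eps^{-1},\log(W/\delta))$.
\end{theorem}
\begin{proof}
Give the edge $e=(u,v)$ the row $(e_u-e_v)/\sqrt{2c_e}$. Up to scaling, the problem is then \eqref{eq:cover}. A spanning tree shows that $\opt\le\mathrm{poly}(n)W$. By Theorem~\ref{thm:oracle}, it suffices to give an $O(1)$-approximate oracle. Below, ``polynomial'' means polynomial in $nW/\eps$.

Add a ground vertex with potential $0$, joined to all other vertices. Let $\Delta_e$ be the difference of $x$ across $e$. Then
\[\norm x_\diamond=\max\Big\{\Big(\sum_ep_e\Delta_e^2\Big)^{1/2},\ \max_eq_e|\Delta_e|\Big\}\]
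for polynomially bounded $p,q\ge0$, and $\norm x_\diamond\ge\sqrt\eps\norm x_2$. Raise all $p_e$ and $q_e$ to at least a small inverse polynomial, and round them to powers of two. This changes the norm by a constant factor. Normalize $g$ and round it to a dyadic grid of inverse polynomial width. As $\norm\cdot_\diamond$ is within polynomial factors of $\norm\cdot_2$, this also loses only a constant factor. Let $v$ be the maximum of $g^\top x$ over the unit ball after these changes.

Let $\pi$ be the convex piecewise linear interpolant of $\Delta\mapsto\Delta^2$ with breakpoints $0$ and $\pm2^j$, for $2^j$ in a polynomially bounded range. We choose the range so that, whenever all $q_e|\Delta_e|\le1$,
\[\sum_ep_e\Delta_e^2\le\sum_ep_e\pi(\Delta_e)\le2\sum_ep_e\Delta_e^2+1.\]
For a power of two $t$, consider
\begin{equation}\label{eq:tension}
\max_x\ g^\top x-t\sum_ep_e\pi(\Delta_e)\quad\text{subject to}\quad|\Delta_e|\le1/q_e\ \text{ for all }e.
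\end{equation}
Each penalty is a nonnegative combination of logarithmically many hinges $(\pm\Delta_e-s)_+$ with $s\ge0$. So \eqref{eq:tension} is the dual of a minimum-cost flow problem with supplies $g$, balanced at the ground. A hinge becomes an arc of cost $s$ whose capacity is its coefficient, and a constraint becomes two uncapacitated arcs of cost $1/q_e$. After scaling, the data are polynomially bounded integers, so Fact~\ref{fact:flow} solves \eqref{eq:tension} exactly.

Suppose $t\in[v/12,v/6]$. The point attaining $v$ shows that \eqref{eq:tension} has value at least $v-3t\ge v/2$. Its maximizer therefore satisfies
\[g^\top x\ge\frac v2+t\sum_ep_e\Delta_e^2\ge\frac v{12}\Big(1+\sum_ep_e\Delta_e^2\Big)\ge\frac v{12}\norm x_\diamond.\]
We try the logarithmically many possible values of $t$ and return the best $x/\norm x_\diamond$.
\end{proof}

\section{Applications}

In the semi-random model of \cite[Section 7.1]{JLMST20}, the rows of a well-behaved matrix $\mA_g$ are hidden among the rows of $\mA$, and all equations are consistent. The indicator vector of the hidden rows shows that $\ts(\mA)\le\tau(\mA_g^\top\mA_g)$. So the next result says that the extra rows cost only the time needed to read them, up to logarithmic factors.

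\begin{corollary}\label{cor:semi}
Given $\mA$ of full column rank and $y=\mA x_{\mathrm{true}}$, w.h.p.\ we can find $x$ with $\norm{x-x_{\mathrm{true}}}_2\le\eps'\norm{x_{\mathrm{true}}}_2$ in time $\tO\big(nd+d\sqrt{d\,\ts(\mA)}\,\mathrm{polylog}(1/\eps')\big)$, where $\tO$ hides only logarithmic factors.
\end{corollary}
\begin{proof}
Normalize the equations and apply Theorem~\ref{thm:dense} with constant $\eps$. Then $x_{\mathrm{true}}$ solves $\mM(w)x=\sum_iw_iy_ia_i$. Since $\mM(w)\preceq\mI+\mM(w)\preceq2\mM(w)$, Richardson iteration preconditioned by $\mI+\mM(w)$ needs $O(\log(\ts/\eps'))$ applications of Fact~\ref{fact:ridge}.
\end{proof}

A single system can also be solved by sketching and fast matrix multiplication in time $\tO(nd+d^\omega)$, where $\omega$ is the matrix multiplication exponent. Corollary~\ref{cor:semi} improves on the second term when $\ts\ll d^{2\omega-3}$, and it uses no fast matrix multiplication.

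The weights also have a statistical use. Suppose observation $i$ carries independent Gaussian noise of variance $s^2\norm{a_i}_2^2$. It is shown in \cite[Section 7.2.1]{JLMST20} that least squares with weights $w$ then has mean squared error at most $s^2\tau(\mM(w))$. Theorem~\ref{thm:intro1} minimizes this bound to within $1+\eps$, using only $\tO(d)$ of the observations.

\begin{thebibliography}{JLMST20}\small
\bibitem[AC09]{AC09} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J.\ Comput.}, 2009.
\bibitem[AKK+20]{AKK20} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T.~Lee, P.~Netrapalli and A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. \emph{ALT}, 2020.
\bibitem[All17]{All17} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[ALO15]{ALO15} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.
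\bibitem[ALO16]{ALO16} Z.~Allen-Zhu, Y.~T.~Lee and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. \emph{SODA}, 2016.
\bibitem[AO17]{AO17} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
\bibitem[BCL94]{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent.\ Math.}, 1994.
\bibitem[BLSS20]{BLSS20} J.~van den Brand, Y.~T.~Lee, A.~Sidford and Z.~Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem[BNW22]{BNW22} A.~Bernstein, D.~Nanongkai and C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{FOCS}, 2022.
\bibitem[CHW12]{CHW12} K.~Clarkson, E.~Hazan and D.~Woodruff. Sublinear optimization for machine learning. \emph{J.\ ACM}, 2012.
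\bibitem[CJST19]{CJST19} Y.~Carmon, Y.~Jin, A.~Sidford and K.~Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem[CKL+22]{CKL22} L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
\bibitem[Cla95]{Cla95} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J.\ ACM}, 1995.
\bibitem[Elf52]{Elf52} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann.\ Math.\ Statist.}, 1952.
\bibitem[EMN22]{EMN22} K.~Elbassioni, K.~Makino and W.~Najy. Finding sparse solutions for packing and covering semidefinite programs. \emph{SIAM J.\ Optim.}, 2022.
\bibitem[Fie90]{Fie90} M.~Fiedler. Absolute algebraic connectivity of trees. \emph{Linear Multilinear Algebra}, 1990.
\bibitem[IPS10]{IPS10} G.~Iyengar, D.~Phillips and C.~Stein. Feasible and accurate algorithms for covering semidefinite programs. \emph{SWAT}, 2010.
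\bibitem[JKL+20]{JKL20} H.~Jiang, T.~Kathuria, Y.~T.~Lee, S.~Padmanabhan and Z.~Song. A faster interior point method for semidefinite programming. \emph{FOCS}, 2020.
\bibitem[JLL+20]{JLL20} A.~Jambulapati, Y.~T.~Lee, J.~Li, S.~Padmanabhan and K.~Tian. Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830.
\bibitem[JLM+23]{JLM23} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
\bibitem[JLMST20]{JLMST20} A.~Jambulapati, J.~Li, C.~Musco, A.~Sidford and K.~Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.
\bibitem[KLOS14]{KLOS14} J.~Kelner, Y.~T.~Lee, L.~Orecchia and A.~Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. \emph{SODA}, 2014.
\bibitem[KS06]{KS06} J.~Kelner and D.~Spielman. A randomized polynomial-time simplex algorithm for linear programming. \emph{STOC}, 2006.
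\bibitem[LS13]{LS13} Y.~T.~Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. \emph{FOCS}, 2013.
\bibitem[Nes12]{Nes12} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J.\ Optim.}, 2012.
\bibitem[PTZ16]{PTZ16} R.~Peng, K.~Tangwongsan and P.~Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.
\bibitem[Puk06]{Puk06} F.~Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.
\bibitem[SBXD06]{SBXD06} J.~Sun, S.~Boyd, L.~Xiao and P.~Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review}, 2006.
\bibitem[SDP26]{SDP26} Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657.
\bibitem[She13]{She13} J.~Sherman. Nearly maximum flows in nearly linear time. \emph{FOCS}, 2013.
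\bibitem[SP19]{SP19} G.~Sagnol and E.~Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. \emph{Statistical Papers}, 2019.
\bibitem[SV09]{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J.\ Fourier Anal.\ Appl.}, 2009.
\bibitem[Tro11]{Tro11} J.~Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv.\ Adapt.\ Data Anal.}, 2011.
\end{thebibliography}

\end{document}
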